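# Small gaps in one-dimensional traps with white-noise disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that two fixed levels $E_i<E_j$ of $-\partial_x^2+V_0(x)+\frac{2}{\sqrt\beta}\eta(x)$, with $\eta$ a white noise, lie within a distance $\delta\to0$. The trap $V_0$ is continuous and regularly varying with index $\alpha>0$ on the half-line or the line, or it is a finite box. Boundary conditions are Dirichlet. For the stochastic Airy operator, $V_0(x)=x$, Comtet, Le Doussal and Smith argued from the matrix model that the large-$\beta$ rate function of the first gap behaves as $\ln(1/\delta)$. We determine how far this law extends. We prove a lower bound on the $L^2$ norm of any perturbation that closes the gap to $\delta$, and construct chains of resonant wells that attain it to leading order. We then show that the same action governs the probability at every $\beta>0$. For $V_0\sim|x|^\alpha$,
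$$
\mathbb P(E_j-E_i\le\delta)=\delta^{\,j-i}\exp\Big[-\beta\,(c_{ij}+o(1))\,\big(\ln\tfrac1\delta\big)^{3\alpha/(\alpha+2)}\Big],
$$
where $c_{ij}$ is given by a finite-dimensional minimization. In the unit box the power of the logarithm is $3$ and $c_{ij}=\frac23 j(j-i)^3$. Among all these traps, the repulsion exponent is finite and nonzero exactly when $V_0$ is asymptotically linear. For $\alpha>1$ the colliding levels escape to $-\infty$.

## I. Introduction

### A. Background

The eigenvalues of the Gaussian $\beta$ ensemble repel through the factor $\prod|\lambda_k-\lambda_l|^\beta$. At the edge of the spectrum they converge, up to scaling and sign, to the levels of the stochastic Airy operator (SAO) [2,3]. This is the half-line operator
$$
-\partial_x^2+V_0(x)+V_1(x) \tag{1}
$$
with trap $V_0(x)=x$ and disorder $V_1=\frac2{\sqrt\beta}\eta$, where $\eta$ is a standard white noise.

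Comtet, Le Doussal and Smith [1] studied these levels as $\beta\to\infty$ by minimizing the action $\frac18\int V_1^2$ under spectral constraints. Their method applies to any trap. It comes from Ref. [4], where gap statistics are listed as an open direction. One result of [1], however, was taken from the matrix model: the minimal action for $E_2-E_1=\delta$ behaves as $\ln(1/\delta)$. The authors ask for a derivation from their saddle-point problem, and a comment in their source file wonders whether the linear potential is responsible. This leaves open whether the law holds in other traps, and whether it needs large $\beta$.

Without a matrix model, the rigorous results that we know of on small gaps are one-sided.

- Minami-type estimates [5,6] bound the probability of two close levels roughly by its value for independent levels. For white noise see [7]. They do not detect repulsion.
- Kritchevski, Valkó and Virág [8] proved an upper bound of the form $\exp(-c\ln^2\delta)$ for the bulk scaling limit of the critical random Schrödinger operator. In that limit the level index tends to infinity.
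- Kirsch and Simon [9] and Klopp [6] gave deterministic exponential lower bounds on gaps in terms of the supremum norm of the potential. Such bounds control neither the action nor a white noise.

The aim of this paper is to prove matching upper and lower bounds, for both the action and the probability, in a general class of traps.

The physical ingredients are classical. The optimal fluctuation that binds one deep level is a $\cosh^{-2}$ well [10]. Close levels arise from resonant wells separated by a long tunnelling region, as in Mott's argument [11] and its two-well and two-instanton versions for homogeneous systems [12]. The idea of undoing the tunnelling to obtain separated quasimodes, and then applying a Wegner estimate to each, is due to Klopp [6]. We carry it out differently, with an extremal interpolation basis. This handles any number of levels and retains the exact tunnelling distance.

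### B. Summary of main results

We consider (1) on $D=(0,\infty)$, $D=\mathbb R$ or $D=(0,1)$, with Dirichlet conditions at finite endpoints. The levels are $E_1\le E_2\le\cdots$. The trap $V_0$ is continuous and nonnegative on $\overline D$. When $D$ is unbounded we assume regular variation: for some $0<\alpha<\infty$,
$$
\lim_{L\to+\infty}\frac{V_0(Lx)}{V_0(L)}=u(x):=|x|^\alpha ,\qquad x\in D. \tag{2}
$$
In the box we put $u=0$. For small $\delta$ define
$$
T=\ln(1/\delta),\qquad h=T/L. \tag{3}
$$
Here $L$ is any solution of $L\sqrt{V_0(L)}=T$ if $D$ is unbounded, and $L=1$ in the box. If $V_0\sim|x|^\alpha$, then $h^3\sim T^{a}$ with $a=3\alpha/(\alpha+2)$.

Fix $1\le i<j$, and let $m=j-i+1$ be the number of colliding levels. A *chain* consists of a number $\kappa\ge0$ and points $x_1<\dots<x_m$ of $\overline D$ such that
$$
\int_{x_k}^{x_{k+1}}\sqrt{u(x)+\kappa^2}\,dx\ \ge\ 1,\qquad 1\le k<m. \tag{4}
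$$
Its *cost* is
$$
\frac23\Big[(i-1)\kappa^3+\sum_{k=1}^m\big(u(x_k)+\kappa^2\big)^{3/2}\Big]. \tag{5}
$$
A chain describes $m$ wells at the points $Lx_k$, all resonant at the energy $-\kappa^2h^2$. Condition (4) makes the tunnelling amplitudes at most $\delta$. The first term of (5) pays for the $i-1$ lower levels.

Let $I(\kappa)$ be the least cost at given $\kappa$, with $I(\kappa)=\infty$ if there is no chain. Chains of bounded cost form a compact set, and none has zero cost. Hence
$$
c_{ij}=\min_{\kappa\ge0}I(\kappa)
$$
is positive and finite, and the set $\mathcal K$ of minimizing $\kappa$ is compact.

**Theorem 1 (minimal action).** *Under the above assumptions, as $\delta\to0$,*
$$
s_{ij}(\delta):=\inf\Big\{\frac18\int_DV_1^2:\ V_1\in L^2(D)\text{ real},\ E_j-E_i\le\delta\Big\}=(c_{ij}+o(1))\,h^3 .
$$

When $\delta$ is below the unperturbed gap, replacing $V_1$ by $tV_1$ with $0<t\le 1$ shows that the constraint may be taken to be $E_j-E_i=\delta$. Thus $s_{ij}$ is the gap rate function of Ref. [1].

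**Theorem 2 (white noise).** *Under the same assumptions, let $V_1=\frac2{\sqrt\beta}\eta$ and fix $\beta_0>0$. As $\delta\to0$, uniformly in $\beta\ge\beta_0$,*
$$
\mathbb P(E_j-E_i\le\delta)=\delta^{\,j-i}\exp\big[-\beta\,(c_{ij}+o(1))\,h^3\big]. \tag{6}
$$
*Conditionally on $E_j-E_i\le\delta$, the distance from $E_i/h^2$ to $\{-\kappa^2:\kappa\in\mathcal K\}$ tends to zero in probability.*

The factor $\delta^{j-i}$ is what independent levels would give. The exponential is the repulsion.

**Corollary 3.** *Fix $\beta>0$.*

*(a) Let $D$ be unbounded. The ratio $\ln\mathbb P(E_j-E_i\le\delta)/\ln\delta$ has a limit in $(j-i,\infty)$ if and only if $V_0(x)/x\to F\in(0,\infty)$ as $x\to+\infty$. The limit is then*
$$
j-i+\beta F\,\frac{m(m-1)}2\ \ \text{on the half-line},\qquad j-i+\beta F\Big\lfloor \frac{m^2}4\Big\rfloor\ \ \text{on the line}.
$$
*The ratio tends to $j-i$ if $\alpha<1$, and to $\infty$ if $\alpha>1$.*

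*(b) If $\alpha\le1$, then $\mathcal K=\{0\}$, and on the half-line $c_{ij}=\frac23(1+\frac\alpha2)^a\sum_{k=1}^{m-1}k^a$. If $\alpha>1$, then $0\notin\mathcal K$, so the colliding levels tend to $-\infty$ on the scale $h^2$.*

*(c) In the box, $c_{ij}=\frac23j(j-i)^3$ and $\mathcal K=\{j-i\}$.*

*(d) For $V_0=x^2$ on the line, $c_{12}=\frac43\vartheta^{-3/2}\approx1.015$, where $\vartheta>0$ solves $\vartheta\tanh\vartheta=1$.*

For the SAO, Theorem 1 gives $s_{12}(\delta)\sim\ln(1/\delta)$, now without the matrix model. Part (a) recovers the full Vandermonde exponent for every asymptotically linear trap on the half-line, and shows that no other trap in our class has a law of this type.

In the box, Theorem 1 gives the gap bound
$$
E_2-E_1\ \ge\ \exp\Big[-\big((3/32)^{1/3}+o(1)\big)\,\|V_1\|_2^{2/3}\Big],\qquad \|V_1\|_2\to\infty,
$$
and the constant cannot be lowered.

### C. Outline of the paper

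In Sec. II we rescale the operator. In Sec. III we prove the lower bound on the action. In Sec. IV we construct the resonant chains, which completes Theorem 1 and gives the lower bound in (6). In Sec. V we complete Theorem 2, and in Sec. VI we prove Corollary 3. Sec. VII is a discussion. Routine estimates are given in the Appendices.

## II. The rescaled operator

Throughout, $T$ is large, $\|\cdot\|$ is the $L^2$ norm, and functions are real. The constants $c,C>0$ may change from line to line. They may depend on $V_0,i,j,\beta_0$ and on parameters declared fixed, but not on $T$, $\beta$ or the disorder.

Put $y=hx$ and divide (1) by $h^2$. On $D_T=hD$ this gives
$$
H[\xi]=-\partial_y^2+u_T+\xi,\qquad u_T(y)=h^{-2}V_0(y/h),\qquad \xi(y)=h^{-2}V_1(y/h).
$$
The levels are $e_n=E_n/h^2$, and the gap condition becomes $e_j-e_i\le\gamma:=\delta/h^2$. If $V_1\in L^2$, then $\|V_1\|^2=h^3\|\xi\|^2$. In the random case $\xi$ is $\varepsilon$ times a standard white noise, where
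$$
\frac1{2\varepsilon^2}=\frac{\beta h^3}8 .
$$

The uniform convergence theorem and Potter's bounds for regularly varying functions [16, Theorems 1.5.2 and 1.5.6] give
$$
u_T(Tx)\to u(x)\quad\text{uniformly on compact subsets of }\overline D, \tag{7}
$$
$$
\tfrac12|y/T|^{\alpha/2}\le u_T(y)\le2|y/T|^{2\alpha}\quad\text{for }y\in D_T,\ |y|\ge T. \tag{8}
$$
In the box, (7) is obvious and (8) is empty. In all cases $T^c\le h\le T$. Hence $T^{-2}e^{-T}\le\gamma\le e^{-T}$, $\ln T=o(h^3)$ and $\varepsilon\to0$.

We treat deterministic and random disorder together by writing $\xi=X'$ with $X$ continuous. Let $\omega(y)=\max(1,|y/T|^{\alpha/8})$, with $\omega=1$ in the box. We call $\xi$ **$\theta$-small** if, for every integer $n$, the oscillation of $X$ on $[n,n+1]\cap D_T$ is at most $\theta\omega(n)$. A function $v\in L^2$ is $\|v\|$-small. For the white noise, Appendix C gives
$$
\mathbb P(\xi\text{ is not }\theta\text{-small})\le CT\,e^{-\theta^2/16\varepsilon^2}\qquad(\theta^2\ge8\varepsilon^2). \tag{9}
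$$

On the space of $f\in H^1_0(D_T)$ for which $N(f)$ is finite, put
$$
N(f)^2=\int f'^2+(1+u_T)f^2,\qquad Q(f)=\int (f'^2+u_Tf^2)+\int f^2\xi .
$$
For $\theta$-small $\xi$, Appendix A gives
$$
\Big|\int f^2\xi\Big|\le12\theta N(f)^2, \tag{10}
$$
and, if $\theta\ge1$,
$$
\Big|\int f^2\xi\Big|\le\tfrac12N(f)^2+C\theta^4\|f\|^2,\qquad\text{so that}\qquad N(f)^2\le2Q(f)+C\theta^4\|f\|^2. \tag{11}
$$
Thus $Q$ is closed and bounded below. It defines $H=H[\xi]$ as a self-adjoint operator with compact resolvent.

We record some standard consequences of the weak formulation. Let $f\in\operatorname{Dom}H$ and $r=(H-e)f$. Suppose that $\xi=b+Z'$ on an interval, with $b$ locally integrable and $Z$ continuous. Then $p=f'-Zf$ is locally absolutely continuous there, and
$$
f'=p+Zf,\qquad p'=(u_T-e+b-Z^2)f-Zp-r. \tag{12}
$$
In particular $f$ is $C^1$, and $(f'g-fg')'=fHg-gHf$ for $f,g\in\operatorname{Dom}H$. For bounded Lipschitz $\chi$,
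$$
Q(\chi f)-e\|\chi f\|^2=\langle\chi^2f,r\rangle+\int\chi'^2f^2. \tag{13}
$$
If $\chi$ is smooth and $\chi,\chi',\chi''$ are bounded, then $\chi f\in\operatorname{Dom}H$ and
$$
(H-e)(\chi f)=\chi r-2\chi'f'-\chi''f. \tag{14}
$$

## III. Lower bound on the action

### A. Undoing the tunnelling

The following construction is the classical one of Fekete points and Auerbach bases. Its use here is that the Wronskian turns each interpolation zero into an almost double zero.

**Lemma 4.** *Let $\xi$ be $T^2$-small, with $e_j-e_i\le\gamma$. Then $|e_i|\le T^C$. There are points $y_1<\dots<y_m$ of $D_T$ and functions $f_1,\dots,f_m\in\operatorname{Dom}H$ such that, for all $k,l$,*
$$
f_k(y_l)=\delta_{kl},\qquad |f_k|\le1,\qquad N(f_k)\le T^C,\qquad \|(H-e_i)f_k\|+|f_k'(y_l)|\le\gamma T^C .
$$

*Proof.* By (11), $e_1\ge-CT^8$. Testing with $j$ disjoint bumps in $(0,j)$ gives $e_j\le CT^8$.

Let $S$ be the span of the eigenfunctions $\psi_i,\dots,\psi_j$. For $f\in S$, (11) gives $N(f)^2\le CT^8\|f\|^2$. By (8), at least half of $\int f^2$ comes from $|y|\le T^C$. Therefore $N(f)\le T^C\|f\|_\infty$ on $S$.

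The eigenfunctions are linearly independent and continuous, and they vanish at the ends of $D_T$. Hence $|\det(\psi_n(y_l))|$ attains a positive maximum at distinct points $y_1<\dots<y_m$ of $D_T$. Let $f_k\in S$ be determined by $f_k(y_l)=\delta_{kl}$. By Cramer's rule, $f_k(y)$ is the determinant with $y_k$ replaced by $y$, divided by the extremal determinant. So $|f_k|\le1$, and in particular $f_k'(y_k)=0$. Also $\|(H-e_i)f_k\|\le\gamma\|f_k\|$.

For $k\ne l$, the Wronskian $f_k'f_l-f_kf_l'$ equals $f_k'(y_l)$ at $y_l$. It vanishes at the left end of $D_T$; on the line this holds because it and its derivative are integrable. Its derivative is $f_k(H-e_i)f_l-f_l(H-e_i)f_k$. Hence $|f_k'(y_l)|\le2\gamma\|f_k\|\|f_l\|$. ∎

### B. The cost of a small gap

We use the sharp Lieb–Thirring inequality [13]. For real $v\in L^2(\mathbb R)$, the negative eigenvalues $\mu_n$ of $-\partial^2+v$ on the line satisfy $\sum|\mu_n|^{3/2}\le\frac3{16}\|v\|^2$. Equivalently,
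$$
\frac18\|v\|^2\ge\frac23\sum_n|\mu_n|^{3/2}. \tag{15}
$$

**Proposition 5.** *Along a sequence $T\to\infty$, let $\xi=v+w$, where $\|v\|$ is bounded and $w$ is $\theta_T$-small with $\theta_T\to0$. Suppose that $e_j-e_i\le\gamma$. Then $e_i$ is bounded and $\limsup e_i\le0$. Along any subsequence on which $e_i\to-\kappa^2$, with $\kappa\ge 0$,*
$$
\liminf\tfrac18\|v\|^2\ge I(\kappa).
$$

*Proof.* **Step 1: the energy.** Since $\xi$ is $C$-small, (11) gives $N(f)^2\le2Q(f)+C\|f\|^2$ and $e_1\ge-C$.

Take $j$ disjoint translates, inside $(0,j\sqrt T)$, of a fixed bump dilated by $\sqrt T$. On their span, $\|f'\|=o(\|f\|)$ and $|\int vf^2|\le\|v\|\|f\|_\infty\|f\|=o(\|f\|^2)$. Together with (7) and (10), this gives $e_j\le o(1)$.

We now assume that $e_i\to-\kappa^2$, and pass freely to further subsequences.

**Step 2: there is a well at each $y_k$.** Take $f_k,y_k$ from Lemma 4. Put $g_k=\chi_kf_k$, where $\chi_k(y)=(1-|y-y_k|/\sqrt T)_+$. By (13) and $|f_k|\le1$,
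$$
Q(g_k)-e_i\|g_k\|^2\le\gamma T^C+2/\sqrt T=o(1).
$$
Hence
$$
1=g_k(y_k)^2\le N(g_k)^2\le C\|g_k\|^2+o(1).
$$
It follows that $\|g_k\|\ge c$ and $N(g_k)\le C\|g_k\|$. By (8), the last bound forces $y_k/T$ to stay bounded. We may assume that $y_k/T\to x_k\in\overline D$. Subtracting the contributions of $u_T$ and $w$ from $Q(g_k)$, by (7) and (10), we obtain
$$
\int (g_k'^2+vg_k^2)\le-\big(u(x_k)+\kappa^2-o(1)\big)\|g_k\|^2. \tag{16}
$$

**Step 3: the wells form a chain.** Write $w=b+Z'$, where $b$ is the mean of $w$ on each interval $[n,n+1]$ and $Z$ vanishes at the integers. (We extend $w$ by zero outside $D_T$.) On $[y_k,y_{k+1}]$, both $b$ and $Z$ are uniformly $O(\theta_T)$.

Fix a $C^1$ function $A>\sqrt{u+\kappa^2}$ on $\overline D$, and put $A_T(y)=A(y/T)$. By (7), $|u_T-e_i|\le A_T^2$ on $[y_k,y_{k+1}]$ for large $T$.

Apply (12) to $f=f_{k+1}$ and $e=e_i$, with $v+b$ in place of $b$. Put $Y=(A_T^2f^2+p^2)^{1/2}$. The main term of $\frac12(Y^2)'$ is $(A_T^2+u_T-e_i)fp$, whose absolute value is at most $2A_T^2|fp|\le A_TY^2$. The other terms contain $A_T'$, $b$, $Z$, $v$ or $r$. Thus
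$$
\tfrac12(Y^2)'\le\big(A_T+C|v|+o(1)\big)Y^2+|r|Y .
$$
Lemma 4 gives $Y(y_k)\le\gamma T^C$ and $Y(y_{k+1})\ge c$. On this interval, of length $O(T)$, we have $\int|r|\le\gamma T^C$ and $\int|v|=O(\sqrt T)$. Gronwall's inequality yields
$$
c\le T^Ce^{-T}\exp\Big(T\int_{x_k}^{x_{k+1}}A+o(T)\Big).
$$
So $\int_{x_k}^{x_{k+1}}A\ge1$. Letting $A$ decrease to $\sqrt{u+\kappa^2}$ proves (4). In particular the $x_k$ are distinct, and the $g_k$ have disjoint supports for large $T$.

**Step 4: counting bound states.** Extend $v$ by zero. Let $\mu_1\le\mu_2\le\dots\le0$ be the min–max values of $-\partial^2+v$ on the line. By (16) and the disjointness of the supports,
$$
\sum_{n\le m}|\mu_n|^{3/2}\ge\sum_{k=1}^m\big(u(x_k)+\kappa^2\big)^{3/2}-o(1).
$$
On the span of $\psi_1,\dots,\psi_j$ we have $N(f)\le C\|f\|$. Since $u_T\ge0$, (10) gives $\int(f'^2+vf^2)\le(e_j+o(1))\|f\|^2$ there. Hence $\mu_n\le-\kappa^2+o(1)$ for the $i-1$ indices $m<n\le j$.

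By (15), $\frac18\|v\|^2$ is at least the cost (5) of the chain, up to $o(1)$. ∎

Taking $w=0$ and undoing the scaling gives $\liminf s_{ij}(\delta)/h^3\ge c_{ij}$.

## IV. Chains of resonant wells

### A. The construction

Start from an optimal chain. Increase $\kappa$ slightly, and then move the points slightly. At an arbitrarily small extra cost we obtain a chain with $\kappa>0$, with all $x_k\in D\setminus\{0\}$, and with strict inequalities in (4). Fix this chain and a number $\kappa'>\kappa$.

Put $R=T^{1/4}$. We use $j$ wells,
$$
W_l(y)=-\frac{2q_l^2}{\cosh^2 q_l(y-z_l)}\,\mathbf 1_{\{|y-z_l|\le R\}},\qquad \frac18\|W_l\|^2\le\frac23q_l^3 ,
$$
with the following parameters.

- The *resonant wells*, $1\le l\le m$, have $z_l=Tx_l$, $u_l=u(x_l)$ and $q_l^2=u_l+\kappa^2$.
- The *spectator wells*, $m<l\le j$, have $z_l=4(l-m)R$, $u_l=0$ and $q_l=\kappa'$. They hold the $i-1$ lower levels.

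For large $T$ the supports are disjoint and lie in $D_T$.

On the line, the negative eigenvalues of $-\partial^2-\nu(\nu+1)q^2\cosh^{-2}(qy)$ are $-q^2(\nu-n)^2$, for integers $0\le n<\nu$ [17]. Define $\nu(\tau)>0$ by $\nu(\nu+1)=2\tau$, and put
$$
\lambda_l^0(\tau)=u_l-q_l^2\nu(\tau)^2 .
$$
This function is strictly decreasing. At $\tau=1$ it equals $-\kappa^2$ for a resonant well and $-\kappa'^2$ for a spectator.

Fix $\Delta>0$ such that $5\Delta<\min(\kappa^2,\kappa'^2-\kappa^2)$ and
$$
\int_{x_k}^{x_{k+1}}\sqrt{u+\kappa^2-4\Delta}>1,\qquad 1\le k<m. \tag{17}
$$
Then fix $\sigma\in(0,1)$ so small that, for all $l$ and $|\tau-1|\le\sigma$,
$$
|\lambda^0_l(\tau)-\lambda_l^0(1)|\le\Delta,\qquad q_l^2(\nu(\tau)-1)^2\le\Delta .
$$

**Proposition 6.** *Let $\theta=1/\ln T$. For large $T$ and every $\theta$-small $w$, the set of $\tau\in[1-\sigma,1+\sigma]^j$ for which $H[w+\sum_l\tau_lW_l]$ has $e_j-e_i\le\gamma$ has Lebesgue measure at least $c\gamma^{m-1}$.*

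### B. Proof of Proposition 6

All estimates are uniform in $w$ and $\tau$. Appendix B proves the following fact.

> (∗) For $S\subset\{1,\dots,j\}$, the lowest $|S|$ levels of $H[w+\sum_{l\in S}\tau_lW_l]$ are, in some order, $\lambda^0_l(\tau_l)+o(1)$ with $l\in S$. All other levels are at least $-\Delta-o(1)$.

Let $H_0$ contain $w$ and the spectator wells, and let $H$ contain $w$ and all the wells. For $1\le l\le m$ put $H_l=H_0+\tau_lW_l$. Let $\lambda_l$ be the $i$th level of $H_l$, with normalized eigenfunction $\phi_l$. By (∗),
$$
\lambda_l=\lambda_l^0(\tau_l)+o(1),\qquad|\lambda_l+\kappa^2|\le2\Delta,\qquad\operatorname{dist}(\lambda_l,\operatorname{spec}H_0)\ge\Delta .
$$
Moreover, the levels of $H$ within $3\Delta$ of $-\kappa^2$ are exactly $e_i,\dots,e_j$.

**The spectators are not resonant.** The spectator wells lie in $[0,4iR]$. Take $\chi\in C_c^\infty(-\sqrt T,\sqrt T)$ equal to $1$ there, with $|\chi'|+|\chi''|\le C/\sqrt T$. Put $\psi=(H_0-\lambda_l)^{-1}(\chi\phi_l)$. The spectral distance and (11) give $N(\psi)\le C\|\chi\phi_l\|$. Since $\chi W_l=0$, (14) and an integration by parts give
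$$
\|\chi\phi_l\|^2=\langle\psi,-2\chi'\phi_l'-\chi''\phi_l\rangle=\langle2\chi'\psi'+\chi''\psi,\phi_l\rangle .
$$
Therefore
$$
\int_0^{4iR}\phi_l^2\le\frac CT\int_{|y|\le\sqrt T}\phi_l^2. \tag{18}
$$

**Decay of $\phi_l$.** We use Agmon's method [15]. Let $A_l(y)=\sqrt{u(y/T)+\kappa^2-4\Delta}$ for $y\in[z_1,z_m]$ outside $[-\sqrt T,\sqrt T]\cup\operatorname{supp}W_l$, and let $A_l=0$ elsewhere. Put
$$
\rho_l(y)=\Big|\int_{z_l}^yA_l\Big|,\qquad g=e^{\rho_l}\phi_l .
$$
By (13), the form of $H_l-\lambda_l$ takes the value $\int A_l^2g^2$ at $g$. By (7), for large $T$ we have everywhere
$$
(1-12\theta)u_T-12\theta-\lambda_l-A_l^2\ge\Delta .
$$
Using (10) for $w$, we conclude that
$$
\Delta\|g\|^2\le C\int_{\operatorname{supp}W_l}g^2+C\int_0^{4iR}g^2 .
$$
The first integral is at most $1$, because $\rho_l=0$ there. The second is at most $C\|g\|^2/T$ by (18), because $\rho_l$ is constant on $[-\sqrt T,\sqrt T]$. Hence $\|e^{\rho_l}\phi_l\|\le C$.

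Let $k\ne l$ be another resonant well. By (17), $\rho_l\ge(1+c)T$ on $\operatorname{supp}W_k$, and $\rho_k+\rho_l\ge(1+c)T$ everywhere. So
$$
\|(H-\lambda_l)\phi_l\|+|\langle\phi_k,\phi_l\rangle|\le Ce^{-(1+c)T}=o(\gamma). \tag{19}
$$

**Tuning.** Suppose that $|\lambda_l-\lambda_1|\le\gamma/4$ for all $l\le m$. By (19), the $\phi_l$ span an $m$-dimensional space on which $\|(H-\lambda_1)f\|\le\frac\gamma2\|f\|$. Thus $H$ has at least $m$ levels within $\gamma/2$ of $\lambda_1$. These must be $e_i,\dots,e_j$, so $e_j-e_i\le\gamma$.

Now fix $w$ and the spectator amplitudes. Each $\lambda_l$ depends only on $\tau_l$, with Lipschitz constant at most $2q_l^2$. Its range contains $[-\kappa^2-2d,-\kappa^2+2d]$ for some fixed $d>0$. So the set of $\tau_1$ with $|\lambda_1+\kappa^2|\le d$ has measure at least $c$. For each such $\tau_1$ and each $2\le l\le m$, the set of $\tau_l$ with $|\lambda_l-\lambda_1|\le\gamma/4$ has measure at least $c\gamma$. Fubini's theorem completes the proof. ∎

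### C. Consequences for the action and the probability

Put $s_*=\frac23(1+\sigma)^2\sum_{l=1}^jq_l^3$. By the choices in Sec. IV A, $s_*$ can be made arbitrarily close to $c_{ij}$.

Proposition 6 with $w=0$ gives $s_{ij}(\delta)\le s_*h^3$ for small $\delta$. Together with Sec. III, this proves Theorem 1.

For the white noise, write
$$
\xi=w+\sum_l\tau_lW_l,\qquad \tau_l=\|W_l\|^{-2}\int W_l\,\xi .
$$
The $\tau_l$ are independent centered Gaussians of variance $\varepsilon^2/\|W_l\|^2$, and they are independent of $w$. For large $T$, their joint density on $[1-\sigma,1+\sigma]^j$ is at least $e^{-\beta h^3s_*}$. By (9), and since $\mathbb E\|\sum\tau_lW_l\|^2=j\varepsilon^2$, the remainder $w$ is $(1/\ln T)$-small with probability tending to $1$. Proposition 6 gives
$$
\mathbb P(e_j-e_i\le\gamma)\ge c\,\gamma^{m-1}e^{-\beta h^3s_*}. \tag{20}
$$
Since $\ln(\delta/\gamma)=o(h^3)$, this is the lower bound in (6).

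## V. Upper bound on the probability

For $\alpha<1$, the factor $\delta^{j-i}$ is much smaller than the exponential in (6), and for the SAO the two are comparable. Separate bounds for the two factors would therefore not suffice. We must obtain their product.

### A. The resonance factor

We use spectral averaging [14, Corollary 4.2] in the following form. Let $H_*$ be self-adjoint, let $P$ be an orthogonal projection, and let $b$ be a unit vector in its range. Then for every bounded interval $\mathcal I$,
$$
\int_{\mathbb R}\|\mathbf 1_{\mathcal I}(H_*+tP)\,b\|^2dt\le|\mathcal I|. \tag{21}
$$

**Proposition 7.** *Let $\mathcal A\subset\{e_j-e_i\le\gamma\}$ and $\mathcal B$ be measurable sets of disorders. Suppose that $\xi+\varphi\in\mathcal B$ whenever $\xi\in\mathcal A$ and $\|\varphi\|\le\varepsilon\sqrt m$. Then*
$$
\mathbb P(\mathcal A)\le T^C\varepsilon^{-m}\gamma^{m-1}\,\mathbb P(\mathcal B)+e^{-\beta T^4}.
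$$

*Proof.* By (9), the noise is $T^2$-small outside an event of probability $e^{-\beta T^4}$. Let $\xi\in\mathcal A$ be $T^2$-small, and apply Lemma 4.

**Step 1: neighbourhoods of the peaks.** Since $\|f_l'\|\le T^C$, we have $f_l\ge\frac12$ within a distance $T^{-C}$ of $y_l$. This neighbourhood lies in $D_T$, by the Dirichlet condition. The bound $N(f_l)\le T^C$ and (8) then give $|y_l|\le T^C$.

Near $y_l$, use (12) with $b=0$, $Z=X-X(y_l)$ and $e=e_i$. Its coefficients are at most $T^C$ within distance $1$ of $y_l$. For $f=f_k$ with $k\ne l$, the initial data at $y_l$ and the $L^2$ norm of the source are at most $\gamma T^C$. Take $\ell=T^{-C_1}$, with $C_1$ a large constant. Gronwall's inequality gives
$$
f_l\ge\tfrac12,\qquad|f_k|+|f_k'|\le\gamma T^C\quad(k\ne l)\qquad\text{on }[y_l-2\ell,y_l+2\ell]. \tag{22}
$$
In particular these $m$ intervals are disjoint.

Choose a cell $J_l\ni y_l$ of the grid $\ell\mathbb Z$, and choose $e\in\gamma\mathbb Z$ with $|e-e_i|\le\gamma$. We call $(e,J_1,\dots,J_m)$ a label of $\xi$. All labels belong to a deterministic set of size at most $T^C/\gamma$.

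**Step 2: one condition for each cell.** Fix a label. Put $b_l=\ell^{-1/2}\mathbf 1_{J_l}$, and write $\xi=\xi^\perp+\sum t_lb_l$ with $t_l=\int b_l\xi$. The $t_l$ are independent centered Gaussians of variance $\varepsilon^2$, and they are independent of $\xi^\perp$. Put
$$
H_l(t)=H[\xi^\perp+tb_l].
$$

Suppose that $\xi$ has this label. Multiply $f_l$ by a smooth cutoff that vanishes within $\ell$ of each $y_k$, $k\ne l$, and equals $1$ at distance more than $2\ell$ from these points. Call the product $g$. It vanishes on $J_k$ for $k\ne l$, so $H_l(t_l)g=H[\xi]g$. By (14) and (22),
$$
\|(H_l(t_l)-e)g\|\le\gamma T^C,\qquad\langle b_l,g\rangle\ge\sqrt\ell/2,\qquad\|g\|\le T^C .
$$
Let $\Pi_l(t)$ be the spectral projection of $H_l(t)$ onto $[e-\gamma T^{C_2},e+\gamma T^{C_2}]$. For a large constant $C_2$, the first bound gives $\|(1-\Pi_l(t_l))g\|\le\sqrt\ell/4$. Hence $\langle\Pi_l(t_l)b_l,g\rangle\ge\sqrt\ell/4$. Thus, for a constant $C_3$,
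$$
t_l\in\Theta_l:=\{t:\ \|\Pi_l(t)b_l\|^2\ge T^{-C_3}\}.
$$
The set $\Theta_l$ depends only on the label and on $\xi^\perp$. By (21), its Lebesgue measure is at most $\gamma T^C$.

**Step 3: the Gaussian density.** Condition on $\xi^\perp$, and let $t=(t_1,\dots,t_m)$ be any point for which $\xi\in\mathcal A$. Consider the cube of side $\varepsilon$ that has a vertex at $t$ and extends towards the origin in each coordinate. By hypothesis this cube lies in $\mathcal B$. The Gaussian density on it is at least $e^{-m/2}$ times the density at $t$. So the density at $t$ is at most $e^{m/2}\varepsilon^{-m}\,\mathbb P(\mathcal B\,|\,\xi^\perp)$.

Integrating over these $t$ in $\prod\Theta_l$, and then over $\xi^\perp$, gives
$$
\mathbb P\big(\mathcal A\cap\{t_l\in\Theta_l\text{ for all }l\}\big)\le T^C\varepsilon^{-m}\gamma^m\,\mathbb P(\mathcal B).
$$
Summing over the labels proves the proposition. ∎

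### B. The action factor

**Lemma 8.** *Let $\theta=1/\ln T$. There is a measurable decomposition $\xi=v+w$ such that, for every fixed $s>0$, the set*
$$
\mathcal B_s=\{w\text{ is not }3\theta\text{-small}\}\cup\{\tfrac18\|v\|^2\ge s\}
$$
*has probability at most $e^{-\beta(s-o(1))h^3}$, uniformly in $\beta\ge\beta_0$.*

The proof is in Appendix C.

*Proof of Theorem 2.* For a closed set $\Lambda\subset\mathbb R$, put
$$
\mathcal A=\{e_j-e_i\le\gamma,\ e_i\in\Lambda\},\qquad c_\Lambda=\inf\{I(\kappa):\ \kappa\ge0,\ -\kappa^2\in\Lambda\},
$$
and fix $0<s<c_\Lambda$.

For large $T$, the pair $\mathcal A,\mathcal B_s$ satisfies the hypothesis of Proposition 7. Otherwise there would be a sequence of disorders $v+w\notin\mathcal B_s$, and of functions $\varphi$ with $\|\varphi\|\to0$, such that $(v-\varphi)+w\in\mathcal A$. This contradicts Proposition 5.

Proposition 7 and Lemma 8 now apply. Uniformly in $\beta\ge\beta_0$ we have $\ln(T^C\varepsilon^{-m})=o(\beta h^3)$. The term $e^{-\beta T^4}$ is negligible, because $h\le T$. Hence
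$$
\mathbb P(\mathcal A)\le\delta^{m-1}e^{-\beta(s-o(1))h^3}. \tag{23}
$$
The choice $\Lambda=\mathbb R$, together with (20), proves (6).

Finally, let $\Lambda$ be the complement of an open neighbourhood of $\{-\kappa^2:\kappa\in\mathcal K\}$. By compactness, $c_\Lambda>c_{ij}$. Dividing (23) by (6) proves the conditional statement. ∎

## VI. The constant in particular traps

We now prove Corollary 3.

### A. The box

Condition (4) reads $\kappa(x_{k+1}-x_k)\ge1$. It can be met in $[0,1]$ exactly when $\kappa\ge m-1=j-i$. The cost is $\frac23j\kappa^3$. This proves (c).

### B. Unbounded traps

We use the tunnelling coordinate $t=\int_0^x\sqrt{u+\kappa^2}$, with inverse $x_\kappa(t)$. The constraints become $t_{k+1}-t_k\ge1$, independently of $\kappa$. The cost of a well at $t$ is
$$
\Gamma_\kappa(t)=\tfrac23\big(u(x_\kappa(t))+\kappa^2\big)^{3/2}=\tfrac23\kappa^3+\int_0^{|t|}u'(x_\kappa(t'))\,dt'. \tag{24}
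$$
For $t>0$, $x_\kappa(t)$ decreases with $\kappa$. Also $\Gamma_0(t)=\frac23\big((1+\frac\alpha2)|t|\big)^a$.

**The case $\alpha\le1$.** Here $u'$ is nonincreasing on $(0,\infty)$, so $\Gamma_\kappa\ge\Gamma_0+\frac23\kappa^3$. Hence $\mathcal K=\{0\}$. On the half-line the optimum is $t_k=k-1$, which gives the formula in (b).

For $\alpha=1$ we have $\Gamma_0(t)=|t|$, so $c_{ij}=m(m-1)/2$ on the half-line. On the line, $|t_k|+|t_{m+1-k}|\ge m+1-2k$ for $k\le m/2$, with equality for the symmetric chain of unit spacing. This gives $c_{ij}=\lfloor m^2/4\rfloor$.

**The case $\alpha>1$.** Here $u'$ is increasing, so $\Gamma_\kappa\le\Gamma_0+\frac23\kappa^3$. For $t\in[\frac14,\frac12]$ and small $\kappa$,
$$
\int_0^{x_0(t)}\big(\sqrt{u+\kappa^2}-\sqrt u\,\big)\ge c\kappa^2,\qquad\text{and therefore}\qquad x_0(t)-x_\kappa(t)\ge c\kappa^2 .
$$
By (24), $\Gamma_\kappa(t)\le\Gamma_0(t)+\frac23\kappa^3-c\kappa^2$ for $|t|\ge\frac12$. Every chain has a point with $|t_k|\ge\frac12$. So any chain with $\kappa=0$ is improved by taking $\kappa$ small and positive at fixed $t_k$. This completes (b).

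**The repulsion exponent.** Since $h^3/T=V_0(L)/L$, Eq. (6) reads
$$
\frac{\ln\mathbb P(E_j-E_i\le\delta)}{\ln\delta}=j-i+\beta\,(c_{ij}+o(1))\,\frac{V_0(L)}L. \tag{25}
$$
Every large $L$ corresponds to some $\delta$, and the proofs apply along any sequence $L\to\infty$. Thus (a) follows from (25) and the values of $c_{ij}$ at $\alpha=1$.

**The harmonic trap on the line.** Take $(i,j)=(1,2)$. The function $\Gamma_\kappa$ is even and convex, so it is optimal to put the wells at $t=\pm\frac12$. Write their positions as $\pm\varrho\tanh\vartheta$, with $\kappa=\varrho/\cosh\vartheta$. The cost is $\frac43\varrho^3$, and the constraint is
$$
\varrho^2\big(\tanh\vartheta+\vartheta\cosh^{-2}\vartheta\big)=1 .
$$
The bracket has derivative $2(1-\vartheta\tanh\vartheta)\cosh^{-2}\vartheta$. It is maximal when $\vartheta\tanh\vartheta=1$, where it equals $\vartheta\approx1.1997$. This proves (d). ∎

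## VII. Discussion

We have found the leading small-gap behavior of the action and of the probability in regularly varying traps and in a box. The law $s_{12}(\delta)\sim\ln(1/\delta)$ of Ref. [1] extends to every trap with $V_0\sim x$, and it governs the repulsion at every $\beta$. It fails in every trap of our class that is not asymptotically linear.

Equation (24) gives the reason. Moving a well outwards by one unit of tunnelling distance costs the local slope of the trap. In a linear trap the cost is therefore proportional to the tunnelling distance. On the half-line, the Vandermonde exponent appears as $0+1+\dots+(m-1)$. On the line the chain can extend in both directions, and the exponent is smaller for $m\ge3$.

Even index $\alpha=1$ does not guarantee a repulsion exponent. Take $V_0(x)=x\,(2+\sin\ln\ln(x+3))$ on the half-line. By (25), $\ln\mathbb P(E_2-E_1\le\delta)/\ln\delta$ has lower limit $1+\beta$ and upper limit $1+3\beta$.

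Our results concern distribution functions at fixed $i,j$, and only the leading order of the action. They do not give the subleading corrections to $\ln(1/\delta)$ that Ref. [1] also asks for. It would be interesting to let $i$ grow as $\delta\to0$, and so to connect the $\ln^3(1/\delta)$ law in the box with the $\ln^2(1/\delta)$ bound of Ref. [8].

## Appendix A: Form bounds

Extend $f$ and $\xi$ by zero outside $D_T$. On $J=[n,n+1]$, integrate by parts against $X-X(n)$, and use $\sup_Jf^2\le\int_J(f^2+2|ff'|)$. This gives
$$
\Big|\int_Jf^2dX\Big|\le\theta\omega(n)\int_J\big(f^2+4|ff'|\big).
$$
For large $T$ we have $\omega(n)\le2\inf_J\omega$. Summing over $n$,
$$
\Big|\int f^2\xi\Big|\le2\theta\int\omega\,\big(f^2+4|ff'|\big).
$$
By (8), $1\le\omega^4\le1+2u_T$ on $D_T$. The bound (10) follows from $\omega f^2+4\omega|ff'|\le3\omega^2f^2+2f'^2$. For $\theta\ge1$, the bound (11) follows from
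$$
2\theta\omega\big(f^2+4|ff'|\big)\le\tfrac12f'^2+34\theta^2\omega^2f^2,\qquad34\theta^2\omega^2\le\tfrac14\omega^4+34^2\theta^4 .
$$

## Appendix B: Levels of separated wells

We prove (∗). The wells are uniformly bounded. By (10) and the min–max principle, adding $w$ changes a level $e$ by $O(\theta(1+|e|))$. So we may take $w=0$.

Let $\phi_l^0$ be the normalized ground state, on the line, of the untruncated well
$$
-\partial^2+u_l-2\tau_lq_l^2\cosh^{-2}q_l(y-z_l).
$$
Its energy is $\lambda_l^0=\lambda_l^0(\tau_l)<-\Delta$. By the choice of $\sigma$, the rest of the spectrum of this operator is at least $-\Delta$. By (7), $u_T=u_l+o(1)$ within $2R$ of $z_l$.

Cutting off each $\phi_l^0$ inside $\operatorname{supp}W_l$ gives test functions with disjoint supports and Rayleigh quotients $\lambda^0_l+o(1)$. This proves the upper bounds in (∗).

For the lower bounds, take a smooth partition $\chi_0^2+\sum_{l\in S}\chi_l^2=1$ with derivatives $O(1/R)$. Here $\chi_l=1$ within $R$ of $z_l$, and $\chi_l=0$ beyond $2R$. Then
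$$
Q(f)=Q(\chi_0f)+\sum_{l\in S}Q(\chi_lf)+O(R^{-2})\|f\|^2,\qquad Q(\chi_0f)\ge0 .
$$
Truncating a well only raises the potential. Hence
$$
Q(f)\ge\sum_{l\in S}(\lambda_l^0+\Delta)\,\langle f,\chi_l\phi_l^0\rangle^2-(\Delta+o(1))\|f\|^2 .
$$
The functions $\chi_l\phi_l^0$ are orthogonal and have norm at most $1$. The min–max principle gives the lower bounds in (∗).

## Appendix C: Gaussian estimates

We regard the noise as defined on all of $\mathbb R$, although only its restriction to $D_T$ enters $H$. Sums over $n$ run over the intervals $[n,n+1]$ that meet $D_T$. For $M\ge1$,
$$
\sum_ne^{-M\omega(n)^2}\le e^{-M/2}\sum_ne^{-\omega(n)^2/2}\le CTe^{-M/2}. \tag{26}
$$
By the reflection principle, the oscillation of $X$ on $[n,n+1]$ exceeds $\theta\omega(n)$ with probability at most $4e^{-\theta^2\omega(n)^2/8\varepsilon^2}$. With (26), this proves (9).

*Proof of Lemma 8.* Divide each $[n,n+1]$ into cells of length $\ell=1/\lceil\theta^{-3}\rceil$. The mean of $\xi$ on a cell $J\subset[n,n+1]$ is $\varepsilon G_J/\sqrt\ell$, where the $G_J$ are independent standard Gaussians. On $J\cap D_T$, let $v$ equal this mean if its absolute value exceeds $\theta\omega(n)$, and let $v=0$ otherwise. Put $w=\xi-v$.

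On $[n,n+1]\cap D_T$, the primitive of $w$ is a function of slope at most $\theta\omega(n)$, plus $\varepsilon$ times a Brownian bridge on each cell. Such a bridge term exceeds $\theta\omega(n)$ in absolute value with probability at most $2e^{-2\theta^2\omega(n)^2/\ell\varepsilon^2}$. By (26) and $\ell\le\theta^3$,
$$
\mathbb P(w\text{ is not }3\theta\text{-small})\le CT\ell^{-1}e^{-1/\theta\varepsilon^2}.
$$
For any fixed $s$, this is at most $e^{-\beta sh^3}$ when $T$ is large.

Next fix $t\in(0,1)$. A standard Gaussian $G$ satisfies $\mathbb E[e^{tG^2/2};|G|>z]\le C_te^{-(1-t)z^2/4}$. By independence and (26),
$$
\ln\mathbb E\,e^{t\|v\|^2/2\varepsilon^2}\le C_t\,T\ell^{-1}\exp\Big(-\frac{(1-t)\theta^2\ell}{8\varepsilon^2}\Big).
$$
The right side tends to zero, because $\varepsilon^{-2}\ge cT^c$ while $1/\theta$ and $1/\ell$ are bounded by powers of $\ln T$. Markov's inequality gives
$$
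\mathbb P\big(\tfrac18\|v\|^2\ge s\big)\le2e^{-t\beta sh^3}.
$$
Since $t<1$ is arbitrary, the lemma follows. ∎
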